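# Optimal Accumulating Priority Rules for Two-Class M/M/1 KPIs and for Ordered Convex Costs in the Multiclass M/G/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find exactly optimal accumulating priority rules for non-preemptive queues with Poisson arrivals and a common service distribution. Optimality is among all rules in which priority is a class-dependent, nondecreasing function of the time waited. For two classes with exponential service, a pair of key performance indicators (KPIs) can be met by some such rule if and only if it can be met by a delayed accumulating priority queue with equal rates in which one class has its priority capped. For any number of classes and general service with finite moments, we construct an optimal rule for convex waiting costs whose initial slopes are ordered and whose curvatures are separated by an explicit factor. For quadratic costs of this kind, the rule is a delayed accumulating priority queue with delays in closed form. With two classes, we solve the problem for all convex costs of polynomial growth. The proofs use nonlinear extensions of Kleinrock's conservation law.

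## 1. Introduction

In an *accumulating priority queue* (APQ), priority grows with the time waited, and the server always selects the customer of highest priority. The linear version is due to Kleinrock (1964), and Stanford, Taylor and Ziedins (2014) found its waiting time distributions. Their motivation was emergency care, where each triage class has a *key performance indicator* (KPI): a stated fraction of its patients must be seen within a stated time. Later variants include nonlinear accumulation (Li et al., 2017) and the *delayed APQ* of Mojalal, Stanford and Caron (2019), in which the lower class earns nothing until it has waited for a time $d$.

The practical question is which accumulation functions to use. In this literature it has been approached by fixing a parametric family and searching it numerically (Sharif et al., 2014; Li et al., 2019). Bilodeau and Stanford (2020) did so for the two-class delayed APQ, obtaining the high-priority mean wait from the conservation law of Kleinrock (1965). They minimized one class's mean wait subject to the other's KPI, and found no benefit from a positive delay in their examples. Such searches cannot say whether KPIs that defeat one family could be met by another.

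Optimality theorems are scarce when costs are nonlinear. The generalized $c\mu$ rule is asymptotically optimal for convex costs in heavy traffic (Van Mieghem, 1995), and Li et al. (2025) proposed a Whittle index heuristic for ordinary loads. The closest exact result is that of Gurushankar et al. (2026). They find the best nondecreasing index rule in a preemptive two-class M/M/1 queue in which one of the two costs is linear. They allow unequal service rates, which we do not.

This paper optimizes over all accumulation functions at a fixed load. There are three results.

1. For two classes and exponential service, we identify the rules that attain the KPI frontier (Theorem 4). They use equal rates, a delay, and a cap on the priority of one class.
2. For any number of classes and general service, we give equations whose solution is an optimal rule for convex costs (Theorem 1). We prove that they have a solution when initial slopes are ordered and curvatures are sufficiently separated (Theorem 2). Quadratic costs then lead to the delayed APQ (Corollary 1).
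3. For two classes and general service, we obtain an optimal rule with no ordering assumption on the convex costs (Theorem 3).

The method extends the use of conservation by Bilodeau and Stanford. Kleinrock's law is one member of an infinite family of laws that hold for every APQ, and we construct the member that certifies optimality. Certifying optimality by conservation laws goes back to Coffman and Mitrani (1980), and generating such constraints from test functions is the approach of Bertsimas, Paschalidis and Tsitsiklis (1994).

Section 2 describes the model and the conservation laws. Section 3 treats convex costs, Section 4 treats KPIs, and Section 5 lists what remains open. Proofs are in the appendices.

## 2. Notation and preliminaries

Classes $1,\dots,K$ arrive at a single server in independent Poisson streams. Service times are independent copies of $S>0$, which has all moments finite. We take $\mathbb ES=1$, so the arrival rate of class $k$ equals its load $\rho_k>0$. Put $\sigma_k=\rho_1+\dots+\rho_k$ and $\sigma_0=0$, and assume $\rho=\sigma_K<1$. Service is non-preemptive and non-idling. A customer's *age* is the time waited so far, and $W_k$ is the stationary class-$k$ wait.

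An *APQ* is any strict total order $\succ$ on pairs (class, age) such that $(k,t)\succ(k,s)$ whenever $t>s$. The server selects the highest-ranked waiting customer. This covers all nondecreasing accumulation functions, continuous or not, with ties broken by age and then by class. Throughout, *optimal* means optimal among APQs.

All functions below have polynomial growth, as do the derivatives we use. Since busy periods have finite moments, this justifies our uses of optional stopping and dominated convergence.

For $a\in[0,\infty)^K$ and $z\ge0$, let $a+z$ denote $a$ with $z$ added to every coordinate. Write $\partial=\sum_k\partial_k$, and for $0<\beta<1$ define
$$Af(a)=\mathbb Ef(a+S)-f(a),\qquad Rf(a)=\mathbb E\int_0^Sf(a+z)\,dz,$$
$$R_\beta=\sum_{n\ge1}\beta^{n-1}R^n,\qquad M_k=A-\rho_k^{-1}\partial_k .$$
These operators commute, and
$$\partial R=A,\qquad R_\beta=R(I+\beta R_\beta),\qquad \sum_k\rho_kM_k=-(I-\rho R)\partial. \tag{1}$$
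Let $T_\beta$ be the first-come-first-served wait in an M/G/1 queue with load $\beta$, conditioned to be positive. The Pollaczek–Khinchine formula gives
$$R_\beta f(a)=\frac{\mathbb Ef(a+T_\beta)}{1-\beta},\qquad \mathbb ET_\beta=\frac{\mathbb ES^2}{2(1-\beta)}.$$
The *$M_k$-process* is the Markov process with generator $M_k$. Its $k$th coordinate falls at rate $1/\rho_k$, and at rate one all coordinates jump up by the same copy of $S$.

### The scan

We use a version of the maximum priority process of Stanford et al. (2014). At a service completion, the server scans the possible pairs (class, age) in decreasing rank until it finds a customer. The state $a$ records that class-$k$ ages in $[0,a_k]$ have not yet been scanned.

Formally, each lower set of $\succ$ has a vector $\ell\in[0,\infty]^K$ of age thresholds. These vectors form a closed chain without gaps, which we call the *threshold curve*. As $\ell$ descends this curve, $a\wedge\ell$ moves continuously from $a$ to $0$. Parametrize this path by $s$ so that the numbers $\pi_k=-\rho_k\,da_k/ds$ sum to one.

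Given everything scanned so far, the unscanned arrivals are independent Poisson processes. Hence a customer is found at rate one in $s$, and belongs to class $k$ with probability $\pi_k$. That customer is served, and the state jumps from $a$ to $a+S$. A busy period begins with a service in state $0$ and ends when the scan returns to $0$. By construction,
$$\text{while class $k$ is being scanned, $(k,a_k)\succ(j,t)$ for all $j$ and all $t<a_j$.} \tag{2}$$

Let $\nu_k$ be the stationary law of the state at the start of a class-$k$ service. Its $k$th marginal is the law of $W_k$.

**Lemma 1 (Nonlinear Conservation Laws).** *For every APQ and every $C^1$ function $V$,*
$$\sum_k\rho_k\,\nu_k(M_kV)=-(1-\rho)\,\partial V(0).$$

For two classes, these laws can be recognized without knowing $V$.

**Lemma 2 (Compatible Pairs).** *Let $K=2$, and let $U_1,U_2$ be continuous with $M_1U_2=M_2U_1$ in the sense of distributions.*

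*(a) There is a $C^1$ function $F$ with $M_kF=-U_k$ for $k=1,2$, and*
$$AF=R_\rho(\rho_1U_1+\rho_2U_2),\qquad (M_1-M_2)AF=A(U_2-U_1).$$

*(b) The quantity $\rho_1\nu_1(U_1)+\rho_2\nu_2(U_2)$ is the same for all APQs. This remains true if each $U_k$ is allowed to be discontinuous on a line $\{a_k=z_k\}$ with $z_k>0$.*

The choice $U_k=a_k$ gives Kleinrock's law.

## 3. Optimal accumulation for convex waiting costs

A class-$k$ customer who waits for time $t$ costs $C_k(t)$, where $C_k$ is continuous, convex and of polynomial growth. We minimize
$$\sum_k\rho_k\,\mathbb EC_k(W_k). \tag{3}$$

### 3.1 Any number of classes

A *curve* is a nondecreasing, 1-Lipschitz function $g$ on $[0,\infty)$ with $g(0)=0$. Given curves $g_2,\dots,g_K$, put $g_{jk}=g_{j+1}\circ\dots\circ g_k$. They define an APQ by
$$(j,s)\succ(k,t)\iff s>g_{jk}(t)\qquad(j<k). \tag{4}$$
The two-class delayed APQ has $g_2(t)=b(t-d)^+$.

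The mean number of later arrivals who outrank a class-$k$ customer of age $y$ is $Q_k(y)=\sum_{j<k}\rho_j(y-g_{jk}(y))$. Let $X$ be a compound Poisson process with rate one and jumps distributed as $S$, and set
$$Y_k(t,z)=\min\{y\ge t:\ y=t+z+X(Q_k(y)-Q_k(t))\}.$$
In APQ terminology, $Y_k(t,z)-t$ is an accreditation interval started by work $z$, with age-dependent accreditation rate $Q_k'$. In particular, $Y_1(t,z)=t+z$.

Suppose that $c_k=C_k'$ is continuous. Call the curves *balanced* if, for every $k<K$ and $t\ge0$,
$$\mathbb E\,c_{k+1}\big(Y_{k+1}(t,T_{\sigma_k})\big)\ \le\ \mathbb E\,c_k\big(Y_k(g_{k+1}(t),T_{\sigma_k})\big),\quad\text{with equality if }g_{k+1}(t)>0. \tag{5}$$
Here $T_{\sigma_k}$ is independent of $X$.

The generalized $c\mu$ rule equates present marginal costs, whereas (5) equates expected marginal costs after a random look-ahead. For $k=1$ and exponential service, the right side is the class-1 index of Gurushankar et al. (2026). For the other classes, the look-ahead depends on the rule itself.

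**Theorem 1 (M/G/1 Optimality).** *If the $C_k$ are convex and $C^1$ and the curves are balanced, then the rule (4) minimizes (3) among all APQs.*

The competing rules need not have the form (4). They may, for example, let two classes overtake each other in both directions.

**Theorem 2 (Existence of Balanced Curves).** *Suppose the $C_k$ are convex and $C^2$, with second derivatives of polynomial growth. Suppose also that, for each $k<K$,*
$$c_k(0)\ge c_{k+1}(0),\qquad \inf c_k'>0,\qquad \sup c_{k+1}'\le(1-\sigma_{k-1})\inf c_k'. \tag{6}$$
*Then balanced curves exist. They can be found successively, with $g_{k+1}$ depending only on the law of $S$, the loads $\rho_1,\dots,\rho_k$ and the costs $C_1,\dots,C_{k+1}$.*

Condition (6) says that a more urgent class starts with at least as high a marginal cost and deteriorates faster. It places no restriction on the loads of the last two classes.

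### 3.2 The optimal delay level

**Corollary 1 (Quadratic Costs).** *Let $C_k(t)=\alpha_kt+b_kt^2/2$, where $\alpha_k\ge\alpha_{k+1}$ and $0<b_{k+1}\le(1-\sigma_{k-1})b_k$ for $k<K$. Put*
$$\tilde b_k=\frac{b_k}{1-\sum_{j<k}\rho_j(1-b_k/b_j)},$$
*and define $d_1=0$ and*
$$b_{k+1}d_{k+1}=b_kd_k+\alpha_k-\alpha_{k+1}+\frac{(\tilde b_k-\tilde b_{k+1})\,\mathbb ES^2}{2(1-\sigma_k)}.$$
*The delayed APQ with priorities $b_k(t-d_k)^+$ is optimal, provided ties among customers of priority zero are broken by the curves of Theorem 2.*

For two classes there are no ties to break. With $\alpha_1=\alpha_2$ and $b=b_2/b_1$, the optimal delay is
$$d=\frac{1-b}{b}\cdot\frac{\mathbb ES^2}{2(1-\rho_1(1-b))},$$
which is positive whenever $b<1$.

As a larger example, take four classes with the Canadian triage targets $w_k$ of 15, 30, 60 and 120 minutes, and costs $(t/w_k)^2$. The corollary applies to every stable system in which the first two classes use at most 75% of capacity.

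### 3.3 Two classes with arbitrary convex costs

Let $\xi$ be exponential with mean one. For a function $\psi$ on $[0,\infty)^2$, define
$$D_2^\psi(a)=\mathbb E[\psi^+(a_1-\xi/\rho_1,a_2);\,\xi\le\rho_1a_1],\qquad D_1^\psi(a)=\mathbb E[\psi^-(a_1,a_2-\xi/\rho_2);\,\xi\le\rho_2a_2],$$
where $\psi^\pm=\max(\pm\psi,0)$.

**Theorem 3 (Two-Class M/G/1 Optimality).** *Let $K=2$, and let $C_1,C_2$ be continuous, convex and of polynomial growth. Starting from $\psi_0=0$, the iterates*
$$\psi_{n+1}(a)=AC_1(a_1)-AC_2(a_2)+\mathbb E\big(D_2^{\psi_n}-D_1^{\psi_n}\big)(a+S)$$
*converge locally uniformly to a function $\psi$. The rule in which $(1,s)\succ(2,t)$ exactly when $\psi(s,t)>0$ is an APQ, and it minimizes (3) among all APQs.*

This includes the two-class case of the weighted expected excess over target studied by Li et al. (2019).

## 4. Optimal rules for health care KPIs

Now let $K=2$, let $S$ be exponential, and fix targets $w_1,w_2>0$. A KPI for class $k$ is an upper bound on the *miss probability* $\mathbb P(W_k>w_k)$. This criterion is not convex, so Section 3 does not apply.

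The *capped APQ* with parameters $\gamma,t_0\ge0$ has accumulation functions
$$f_1(t)=t,\qquad f_2(t)=\min(t-d,\gamma),\qquad\text{where }d=t_0-\gamma.$$
For $d\ge0$, this is the delayed APQ with $b=1$, except that class-2 priority stops growing at age $t_0$. For $d<0$, class 1 is the delayed class. A *mirror image* is a rule of this form with the class labels exchanged.

**Theorem 4 (M/M/1 KPI Frontier).** *For two classes with exponential service, and for every APQ, there is a capped APQ with $\gamma\le w_1$ and $t_0\le w_2$, or a mirror image of such a rule, under which neither miss probability is larger. Hence a pair of KPIs can be met by some APQ if and only if it can be met by one of these rules.*

The search over all accumulation functions therefore reduces to two real parameters and a choice of which class to cap. Unequal accumulation rates are never needed.

**Remark 1.** A delayed APQ with $b>0$ and $b(w_2-d)^+\ne w_1$ is never on the frontier: one miss probability can be strictly reduced without changing the other. This is shown in Appendix C. It does not contradict the experiments of Bilodeau and Stanford, which paired one KPI with one mean.

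**Remark 2.** All four theorems carry over to several identical exponential servers. A period in which all servers are busy behaves as a busy period of one server with the combined rate, and the probability of waiting does not depend on the rule (compare Sharif et al., 2014). One takes $S$ to be the time between completions in such a period.

## 5. Conclusions

The delay in the delayed APQ has an exact justification. It is optimal for quadratic costs under the conditions of Corollary 1. Together with a cap, it also attains every pair of KPIs that any APQ can attain in the two-class M/M/1 queue.

We have not determined the KPI frontier for three or more classes or for general service. We do not know how far (6) can be weakened when $K\ge3$. Class-dependent service distributions are not covered, and neither are disciplines that use queue lengths or that lower a customer's priority with age.

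## References

Bertsimas, D., Paschalidis, I. C. and Tsitsiklis, J. N. (1994). Optimization of multiclass queueing networks: polyhedral and nonlinear characterizations of achievable performance. *Annals of Applied Probability* 4.

Bilodeau, B. and Stanford, D. A. (2020). High-priority expected waiting times in the delayed accumulating priority queue with applications to health care KPIs. arXiv:2001.06054.

Coffman, E. G. and Mitrani, I. (1980). A characterization of waiting time performance realizable by single-server queues. *Operations Research* 28.

Fuhrmann, S. W. and Cooper, R. B. (1985). Stochastic decompositions in the M/G/1 queue with generalized vacations. *Operations Research* 33.

Gurushankar, K., Li, Z., Harchol-Balter, M. and Scheller-Wolf, A. (2026). LookAhead: the optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960.

Kleinrock, L. (1964). A delay dependent queue discipline. *Naval Research Logistics Quarterly* 11.

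Kleinrock, L. (1965). A conservation law for a wide class of queueing disciplines. *Naval Research Logistics Quarterly* 12.

Li, N., Stanford, D. A., Taylor, P. and Ziedins, I. (2017). Nonlinear accumulating priority queues with equivalent linear proxies. *Operations Research* 65.

Li, N., Stanford, D. A., Sharif, A. B., Caron, R. J. and Pardhan, A. (2019). Optimising key performance indicator adherence with application to emergency department congestion. *European Journal of Operational Research* 272.

Li, Z., Gurushankar, K., Harchol-Balter, M. and Scheller-Wolf, A. (2025). Improving upon the generalized $c\mu$ rule: a Whittle approach. arXiv:2504.10622.

Mojalal, M., Stanford, D. A. and Caron, R. J. (2019). The lower-class waiting time distribution in the delayed accumulating priority queue. *INFOR*.

Sharif, A. B., Stanford, D. A., Taylor, P. and Ziedins, I. (2014). A multi-class multi-server accumulating priority queue with application to health care. *Operations Research for Health Care* 3.

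Stanford, D. A., Taylor, P. and Ziedins, I. (2014). Waiting time distributions in the accumulating priority queue. *Queueing Systems* 77.

Van Mieghem, J. A. (1995). Dynamic scheduling with convex delay costs: the generalized $c\mu$ rule. *Annals of Applied Probability* 5.

## Appendix A. Proofs from Section 2

**Proof of Lemma 1.** Let $\zeta$ be the total scan length in a busy period, which is $\rho$ times the duration of that period. Busy periods begin at rate $\rho(1-\rho)$, so renewal reward gives
$$\rho_k\nu_k(f)=(1-\rho)\Big[\rho_kf(0)+\rho\,\mathbb E\int_0^\zeta\pi_kf(a(s))\,ds\Big]. \tag{7}$$
The scan starts at $0+S$ and ends at $0$. By Dynkin's formula, $\mathbb E\int_0^\zeta\sum_k\pi_kM_kV\,ds=-AV(0)$. Take $f=M_kV$ in (7), sum over $k$, and use $\sum_k\rho_kM_k=\rho A-\partial$. ∎

**Proof of Lemma 2.** Compatibility and (1) give
$$(M_1-M_2)(\rho_1U_1+\rho_2U_2)=(\rho_1M_1+\rho_2M_2)(U_1-U_2)=(I-\rho R)\partial(U_2-U_1).$$
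Hence $Z=R_\rho(\rho_1U_1+\rho_2U_2)$ satisfies $(M_1-M_2)Z=A(U_2-U_1)$. Using compatibility again,
$$\rho_2^{-1}\partial_2(Z+U_1)=\rho_1^{-1}\partial_1(Z+U_2).$$
So there is a $C^1$ function $F$ with $\partial_kF=\rho_k(Z+U_k)$. By (1), $AF=R\partial F=Z$, and therefore $M_kF=-U_k$. This proves (a), and Lemma 1 gives (b) for continuous $U_k$.

In the discontinuous case, average both $U_k$ over small translations into the quadrant. This makes them continuous and preserves compatibility. By (7), $\nu_k$ gives no mass to $\{a_k=z_k\}$, because $\pi_k=0$ for almost every $s$ at which $a_k=z_k$. Dominated convergence completes the proof. ∎

## Appendix B. Proofs from Section 3

Theorem 1 is proved by merging classes one at a time. We first treat a single merge.

### B.1 Merging two classes

In this subsection the state is $(x,t)$, and the two loads are $\sigma$ and $r$, with $\sigma_+=\sigma+r<1$. Fix a curve $\omega$, and a convex function $C$ with continuous derivative $c$.

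The set $\Omega=\{x\ge\omega(t)\}$ is invariant under diagonal shifts. For $(x,t)\in\Omega$, let $Y(x,t)$ be the second coordinate of the $M_1$-process when it first reaches the graph $x=\omega(t)$. Put $u(x,t)=\mathbb Ec(Y(x,t))$, so that $u\ge c(t)$.

**Lemma 3.** *The function $u$ is continuous on $\Omega$, and $\partial_xu=\sigma Au\ge0$. For $\sigma\le\beta<1$, the function $p=R_\beta u$ is $C^1$ on $\Omega$, with*
$$\partial_xp=\sigma Ap\ge0,\qquad \partial_tp=Au+(\beta-\sigma)Ap\ge0. \tag{8}$$
*Moreover, $Y=Y(x,t)$ and $Y'=Y(x+z,t+z)$ can be coupled so that $Y'\ge Y$, and*
$$\mathbb E(Y'-Y)\le z/(1-\sigma),\qquad \mathbb E(\omega(Y')-\omega(Y))\le z. \tag{9}$$

*Proof.* The gap $x-\omega(t)$ falls at rate $1/\sigma$ and jumps only upwards. Almost surely there is no jump at its first zero. Thus $Y$ is almost surely continuous in the starting point, and also in $\omega$ under locally uniform convergence. The hitting time is at most the time for $x$ to reach zero, so $u$ has the same continuity. Conditioning on the first jump gives $\partial_xu=\sigma Au$.

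If we use the same jumps, increasing $x$ or shifting diagonally can only postpone the hit. Hence $\partial_xu\ge0$ and $Y'\ge Y$. Now $\partial_xp=\sigma Ap=\sigma R_\beta Au$, while (1) gives $\partial p=Au+\beta Ap$. This proves (8).

Finally, $\sigma x+(1-\sigma)t$ is a martingale for the $M_1$-process. Therefore
$$\mathbb E[\sigma(\omega(Y')-\omega(Y))+(1-\sigma)(Y'-Y)]=z,$$
and (9) follows from $0\le\omega(Y')-\omega(Y)\le Y'-Y$. ∎

**Lemma 4 (Merging).** *Let $p=R_\sigma u$, and let $\varphi$ be convex and $C^1$. Suppose that for all $t$,*
$$\sigma p(\omega(t),t)\le\varphi'(\omega(t)),\quad\text{with equality if }\omega(t)>0. \tag{10}$$
*Then there are a $C^1$ function $F$ on the quadrant and a convex $C^1$ function $\varphi_+$ such that:*

1. *$M_1F\ge0$, with equality on $\Omega$;*
2. *$M_2F+\varphi(x)+C(t)\ge0$, with equality on the graph of $\omega$;*
3. *$\varphi(x)+AF\ge\varphi_+\big((\sigma x+rt)/\sigma_+\big)$, with equality on the graph;*
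4. *$\varphi_+'\big((\sigma\omega(t)+rt)/\sigma_+\big)=\sigma_+R_{\sigma_+}u(\omega(t),t)$.*

*Proof.* We first show that
$$\sigma p(x,t)\le\varphi'(x)\quad\text{on }\Omega. \tag{11}$$
If $x=\omega(t')$ for some $t'\ge t$, this follows from (8) and (10). Otherwise $x>\omega(t')$ for all $t'$. Then
$$\sigma c(t')/(1-\sigma)\le\sigma p(\omega(t'),t')\le\varphi'(x)\quad\text{for all }t',$$
and (11) follows from $p\le\sup c/(1-\sigma)$.

By Lemma 3, the form $\sigma p\,dx+u\,dt$ is closed on $\Omega$. Let $G$ be its potential, with $G(0,0)=\varphi(0)+C(0)$. By (10), $G=\varphi+C$ on the graph. By (11), $G\le\varphi+C$ on $\Omega$. Also $AG=R(\sigma p+u)=p$, so $M_1G=0$ on $\Omega$.

Outside $\Omega$, set $G=\varphi+C$ and $u=c$. By (10), $G$ is $C^1$ on the quadrant, and $\partial_tG=u\ge c(t)$ everywhere. Put $e=M_1G$. Outside $\Omega$ we have $e=AG-\varphi'/\sigma$ and $\partial_te=Au\ge0$. For fixed $x$, the set $\Omega$ is an initial interval of $t$ values. Hence $e$ is nonnegative and nondecreasing in $t$.

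Let $B(x,t)=\mathbb E\int e\,ds$, where the integral follows the $M_2$-process until its second coordinate reaches zero. Then $B$ is continuous and nonnegative, and $M_2B=-e$. It vanishes on $\Omega$, which this process cannot leave. Coupling the jumps shows that $B$ is nondecreasing in $t$. Thus
$$e+AB=r^{-1}\partial_tB\ge0.$$

The pair $(U_1,U_2)=(-B,G)$ is compatible. Lemma 2(a) supplies $F$ with $M_1F=B$ and $M_2F=-G$, which proves assertions 1 and 2. It also shows that $\Psi=\varphi+AF$ satisfies
$$(r^{-1}\partial_t-\sigma^{-1}\partial_x)\Psi=A(G+B)-\varphi'/\sigma=\begin{cases}p-\varphi'/\sigma\le0&\text{on }\Omega,\\ e+AB\ge0&\text{outside }\Omega.\end{cases}$$
Each segment $\sigma x+rt=\text{constant}$ meets the graph exactly once, and $\Psi$ is therefore smallest at that point. Defining $\varphi_+$ by these minimum values gives assertion 3.

On $\Omega$ we have $AF=rR_{\sigma_+}G$. Writing $p_+=R_{\sigma_+}u$, we obtain $\partial_t\Psi=rp_+$, and then the last display gives $\partial_x\Psi=\sigma p_++\varphi'-\sigma p$. By (10), $d\Psi=p_+(\sigma\,d\omega+r\,dt)$ along the graph. This is assertion 4. Convexity of $\varphi_+$ follows from (8). ∎

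### B.2 Proof of Theorem 1

Define
$$\mathcal C=\{a:\ a_{j-1}\ge g_j(a_j)\text{ for all }j\ge2\},\qquad \Gamma_k=\{a\in\mathcal C:\ a_{j-1}=g_j(a_j)\text{ for }2\le j\le k\}.$$
Jumps preserve $\mathcal C$, because the curves are 1-Lipschitz. Under rule (4), property (2) shows that class $k$ is scanned only when $a_j\le g_{jk}(a_k)$ for all $j<k$ and, if $k<K$, also $a_k\ge g_{k+1}(a_{k+1})$. Hence the state remains in $\mathcal C$, and class $k$ is scanned only on $\Gamma_k$. In particular, $\nu_k(\Gamma_k)=1$.

Let $x_k=\sum_{j\le k}\rho_ja_j/\sigma_k$. On $\Gamma_k$ we have $x_k=v_k(a_k)$, where $v_k$ is a curve with slope in $[\rho_k/\sigma_k,1]$. Put $\omega_{k+1}=v_k\circ g_{k+1}$. On $\mathcal C$ we have $x_k\ge\omega_{k+1}(a_{k+1})$, with equality exactly on $\Gamma_{k+1}$.

Apply B.1 with $\sigma=\sigma_k$, $r=\rho_{k+1}$ and $\omega=\omega_{k+1}$. Then $Q_{k+1}(y)=\sigma(y-\omega(y))$. Starting from $(\omega(t)+z,t+z)$, the $M_1$-process hits the graph at the least $s$ satisfying
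$$s=Q_{k+1}(t+z+X(s))-Q_{k+1}(t).$$
It follows that $Y(\omega(t)+z,t+z)$ has the law of $Y_{k+1}(t,z)$.

Choose $F_1(a_1)$ with $F_1'=\rho_1(C_1+\rho_1R_{\rho_1}C_1)$. By (1),
$$M_1F_1=-C_1,\qquad AF_1=\varphi_1:=\rho_1R_{\rho_1}C_1. \tag{12}$$
We construct convex functions $\varphi_k$ satisfying
$$\varphi_k'(v_k(s))=\frac{\sigma_k}{1-\sigma_k}\,\mathbb Ec_k(Y_k(s,T_{\sigma_k})).$$
This holds for $k=1$. If it holds for $k$, then (5) is exactly (10) with $\varphi=\varphi_k$ and $C=C_{k+1}$. Lemma 4 then gives $F_{k+1}(x_k,a_{k+1})$ and $\varphi_{k+1}$, and its fourth assertion continues the induction.

Let $V_k=F_1+\dots+F_k$ and $V=V_K$. Assertion 3 of Lemma 4 gives, inductively, $AV_k\ge\varphi_k(x_k)$ everywhere, with equality on $\Gamma_k$. The operator $M_k$ acts on $F_j$ as $A$ if $j<k$, as the $M_2$ of B.1 if $j=k\geq2$, and as the $M_1$ of B.1 if $j>k$. Thus, for $k\ge2$,
$$M_kV+C_k=\big[AV_{k-1}-\varphi_{k-1}\big]+\big[M_kF_k+\varphi_{k-1}+C_k\big]+\sum_{j>k}M_kF_j.$$
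For $k=1$ only the last sum appears. Every term is nonnegative on the whole orthant and vanishes on $\Gamma_k$. By Lemma 1, every APQ has cost at least $(1-\rho)\partial V(0)$, and rule (4) attains this value. ∎

### B.3 Proof of Theorem 2

Suppose $g_2,\dots,g_k$ have been found. Write $\sigma=\sigma_k$, $v=v_k$, $m=\inf c_k'$ and $\bar m=\sup c_{k+1}'$.

Let $u^\circ(x_{k-1},a_k)$ be the function $u$ of B.1 for the curve $\omega_k$, load $\sigma_{k-1}$ and cost $C_k$. For $k=1$, take $u^\circ=c_1$. Put $p^\circ=R_\sigma u^\circ$. By (8), or by (1) if $k=1$,
$$M_jp^\circ=0\quad(j<k),\qquad M_kp^\circ=-Au^\circ/\rho_k.$$
Let $P(s)$ be the value of $p^\circ$ on $\Gamma_k$ at $a_k=s$, and let $n^\circ(s)=\mathbb EY_k(s,S)-s\ge1$. On $\Gamma_k$ we have $Au^\circ\ge mn^\circ$. So $P'\ge m$ almost everywhere, by (8).

*Step 1: a fixed point.* For a trial curve $g=g_{k+1}$, let $u$ and $p=R_\sigma u$ correspond to $\omega=v\circ g$ and $C_{k+1}$. Put $P_g(t)=p(\omega(t),t)$. By (9), $Au\le\bar m/(1-\sigma)$. Hence, by (8), the functions $P_g$ are nondecreasing and uniformly Lipschitz. Define
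$$\hat g=P^{-1}\big(\max\{P(0),P_g\}\big),\qquad \mathcal Tg(t)=t+\min\Big\{0,\ \min_{t'\le t}(\hat g(t')-t')\Big\}.$$
Since $\hat g$ is nonnegative and nondecreasing, $\mathcal Tg$ is a curve. The curves form a compact convex set under locally uniform convergence, and $\mathcal T$ is continuous by the proof of Lemma 3. The Schauder–Tychonoff theorem gives a fixed point $g$.

Put $\delta=P\circ g-P_g$. Since $g\le\hat g$, we have $\delta\le0$ wherever $g>0$. To prove (5), it therefore suffices to show that $\eta=\delta^-$ vanishes. Wherever $\eta>0$, we have $g<\hat g$, and so $g'=1$.

*Step 2: an identity for $p^\circ-p$.* Work with $k+1$ coordinates. Starting from $a\in\mathcal C$, scan and serve only classes $1,\dots,k$, using rule (4), until the scan length $\tau$ at which $\Gamma_{k+1}$ is reached. The pair $(x_k,a_{k+1})$ is the $M_1$-process of B.1, so $p$ is a martingale. Between jumps, $a_k$ is constant outside $\Gamma_k$ and falls at rate $1/(\sigma v'(a_k))$ on $\Gamma_k$. Dynkin's formula gives
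$$(p^\circ-p)(a)=\mathbb E\int_0^\tau\mathbf 1_{\Gamma_k}\frac{Au^\circ}{\sigma v'}\,ds+\mathbb E\,\delta(a_{k+1}(\tau)). \tag{13}$$

Let $\Theta(a)$ be the expected real time between the first visit to $\Gamma_k$ and $\tau$. Each service begun on $\Gamma_k$ leads back to $\Gamma_k$ after mean real time $n^\circ$. Hence $\Theta(a)=\mathbb E\int_0^\tau\mathbf 1_{\Gamma_k}n^\circ\,ds$. Since $v'\le1$,
$$(p^\circ-p)(a)\ge\frac m\sigma\Theta(a)+\mathbb E\,\delta(a_{k+1}(\tau)). \tag{14}$$

*Step 3: $\eta$ is nonincreasing.* Let $a$ be the point of $\Gamma_{k+1}$ with $a_{k+1}=t$. Put $Y=Y_{k+1}(t,S)$ and $n=\mathbb EY-t$. Then
$$n=n^\circ+\mathbb E\Theta(a+S),\qquad Au\le\bar mn,\qquad (1-\sigma)n\le1\le n^\circ.$$
Differentiating along $\Gamma_{k+1}$ with (8) gives, for almost every $t$,
$$\delta'=g'Au^\circ-Au+\sigma\omega'\big[\mathbb E(p^\circ-p)(a+S)-\delta(t)\big]. \tag{15}$$
Where $\eta>0$, we have $g'=1$ and $\sigma\omega'\ge\rho_k$. There, (14) gives
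$$\delta'\ge mn^\circ+\frac{\rho_k}{\sigma}m(n-n^\circ)-\bar mn+\sigma\omega'\big(\mathbb E\delta(Y)-\delta(t)\big).$$
Because $n^\circ\ge(1-\sigma)n$, the first two terms sum to at least $(1-\sigma_{k-1})mn$. By (6), this is at least $\bar mn$. Therefore
$$\eta'\le\sigma\omega'\big(\mathbb E\eta(Y)-\eta(t)\big).$$
The same inequality holds almost everywhere on $\{\eta=0\}$, since $\eta'=0$ almost everywhere there.

Let $\chi=\sup_t(\mathbb E\eta(Y)-\eta(t))^+$. It is finite, because $\eta'\le P_g'$ is bounded above. Integrating $\eta'\le\sigma\chi\omega'$ from $t$ to $Y$ and using (9) gives $\chi\le\sigma\chi$. Thus $\chi=0$ and $\eta$ is nonincreasing. In particular, $\delta\ge-\eta(0)$ everywhere.

*Step 4: $\eta(0)=0$.* By (1),
$$\delta(0)=R\big[u^\circ-u+\sigma(p^\circ-p)\big](0).$$
At the state $0+z$ we have
$$u^\circ\ge c_k(0)+m\,\mathbb EY_k(0,z),\qquad u\le c_{k+1}(0)+\bar m\,\mathbb EY_{k+1}(0,z),$$
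and $\mathbb EY_{k+1}(0,z)=\mathbb EY_k(0,z)+\Theta$. By (6) and (14), the bracket is at least $-\sigma\eta(0)$. Since $R1=1$, it follows that $\eta(0)\le\sigma\eta(0)$. Hence $\eta\equiv0$. ∎

### B.4 Proof of Corollary 1

Take the curves of Theorem 2. Suppose inductively that
$$g_{jk}(s)=d_j+b_k(s-d_k)/b_j\qquad(s\ge d_k,\ j<k). \tag{16}$$
Then $v=v_k$ is affine on $[d_k,\infty)$. By (5), $g=g_{k+1}$ is unbounded. Let $d_{k+1}$ be the largest $t$ with $g(t)\le d_k$.

For $t>d_{k+1}$ we have $\delta(t)=0$. The process in (13), started from $a+S$ as in Step 3, keeps $a_k\ge g(t)>d_k$, so $v'$ is constant along it. Also $Au^\circ=b_kn^\circ$ on $\Gamma_k$, and $Au=b_{k+1}n$ on $\Gamma_{k+1}$. Thus (13) and (15) give
$$0=g'b_kn^\circ-b_{k+1}n+g'b_k(n-n^\circ).$$
So $g'=b_{k+1}/b_k$, which proves (16) for $k+1$.

By (16), $Q_k'=\sum_{j<k}\rho_j(1-b_k/b_j)$ beyond $d_k$. Hence $b_k\mathbb EY_k(d_k,z)=b_kd_k+\tilde b_kz$, and likewise for $k+1$. Letting $t\downarrow d_{k+1}$ in (5) gives the stated recursion for the delays.

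Finally, (16) shows that rule (4) agrees with the priorities $b_k(t-d_k)^+$ whenever those priorities differ. Ties at positive priority have probability zero, and Theorem 1 applies. ∎

### B.5 Proof of Theorem 3

By convexity and induction, each $\psi_n$ is continuous, nondecreasing in $a_1$ and nonincreasing in $a_2$. For any such $\psi$,
$$(D_2^\psi-D_1^\psi)(a)=\mathbb E\,\operatorname{median}\{\psi(a_1-\xi/\rho_1,a_2),\ 0,\ \psi(a_1,a_2-\xi/\rho_2)\}.$$
Here the first entry is read as $-\infty$, and the third as $+\infty$, if its argument lies outside the quadrant.

Let $\varepsilon_n(w)$ be the maximum of $|\psi_{n+1}-\psi_n|$ on the segment $\rho_1a_1+\rho_2a_2=w$, and put $\varepsilon_n(w)=0$ for $w<0$. The median is 1-Lipschitz in the maximum norm, so
$$\varepsilon_{n+1}(w)\le\mathbb E\,\varepsilon_n(w+\rho S-\xi).$$
The random walk with steps $\rho S-\xi$ has negative drift and finite moments. It is killed below zero, and $\varepsilon_0$ has an increasing polynomial majorant. Hence $\sum_n\varepsilon_n$ converges locally uniformly and has polynomial growth. The limit $\psi$ is a continuous fixed point, and its monotonicity makes the stated rule an APQ.

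Write $D_k=D_k^\psi$. Differentiation gives
$$M_1D_2=\mathbb ED_2(\cdot+S)-\psi^+,\qquad M_2D_1=\mathbb ED_1(\cdot+S)-\psi^-.$$
The fixed point equation therefore says that $U_k=C_k-D_k$ is a compatible pair. By Lemma 2(b), the cost (3) equals a constant plus $\rho_1\nu_1(D_1)+\rho_2\nu_2(D_2)$. Both terms are nonnegative, and by (2) both vanish under the stated rule. ∎

## Appendix C. Proofs from Section 4

**Proof of Theorem 4.** Write the state as $(x,t)$, and put $\theta=1-\rho_1$.

*Step 1: capping does no harm.* The threshold curve of the given APQ leaves the rectangle $[0,w_1]\times[0,w_2]$. After exchanging the labels if necessary, it passes through a point $(\bar\gamma,w_2)$ with $\bar\gamma\le w_1$. Call a customer *overdue* if older than $\bar\gamma$ in class 1, or older than $w_2$ in class 2. Overdue customers outrank all others, apart from null events.

Modify the rule so that overdue class-1 customers outrank all class-2 customers. Give the $n$th service the same length under both rules, so that services begin at the same instants. By induction, at each such instant both systems contain the same non-overdue customers and the same number of overdue ones. Thus the same class-2 customers miss their target. Under the modified rule, each overdue class-1 customer takes the earliest start compatible with arrival order in that class, and so waits no longer than before.

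We may therefore assume that
$$\nu_2\{x\le\bar\gamma\}=1,\qquad \nu_1\{x\ge\bar\gamma\text{ or }t\le w_2\}=1. \tag{17}$$

*Step 2: one number determines the class-1 miss probability.* Apply Lemma 1 to the function $F_1$ of (12), with $C_1$ replaced by any bounded continuous $f$. This gives
$$\mathbb Ef(W_1)=(1-\rho)\big(f(0)+\rho_1R_{\rho_1}f(0)\big)+\rho_2\,\nu_2(R_{\rho_1}f),$$
a decomposition of the type of Fuhrmann and Cooper (1985). It is an identity of measures, so it extends to indicators. For exponential service, $R_{\rho_1}f(x)=\int_0^\infty f(x+z)e^{-\theta z}dz$. Hence, whenever $\nu_2\{x\le w_1\}=1$,
$$\mathbb P(W_1>w_1)=\theta^{-1}e^{-\theta w_1}\big((1-\rho)\rho_1+\rho_2J\big),\qquad J=\nu_2(e^{\theta x}). \tag{18}$$

*Step 3: a conserved quantity.* Take $(\gamma,t_0)$ on the polygonal path from $(0,w_2)$ to $(\bar\gamma,w_2)$ to $(\bar\gamma,0)$. Stars will refer to the corresponding capped APQ.

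Let $\Lambda$ be the busy period of an M/M/1 queue with load $\rho_1$, and put $h(t)=\mathbb P(t+\Lambda>w_2)$. Let $\kappa=h(t_0)$. If $t_0=0$, we also allow $\kappa=0$. Define
$$C(t)=\mathbf 1\{t>w_2\},\qquad \varphi(x)=\frac{\rho_1\kappa}{\theta}e^{\theta(x-\gamma)}.$$
We will prove that
$$\nu_2(\varphi+C)\ge\nu_2^*(\varphi+C). \tag{19}$$

Let $L(z)$ be the increase in $t$ while the $M_1$-process lowers $x$ by $z$. It is the sum of a Poisson$(\rho_1z)$ number of independent copies of $\Lambda$. Put
$$\hat G(x,t)=\varphi(x\wedge\gamma)+\mathbb EC\big(t+L((x-\gamma)^+)\big),\qquad \hat e=M_1\hat G.$$
Then $\hat e=0$ for $x>\gamma$. Write $y=\gamma-x$. For $y>0$, direct integration gives
$$\mathbb E\varphi((x+S)\wedge\gamma)-\varphi(x)-\varphi'(x)/\rho_1=-\kappa e^{-y}.$$
Given $S>y$, memorylessness shows that $S-y+L(S-y)$ has the law of $\Lambda$. Thus, for $y>0$,
$$\hat e(x,t)=\mathbb E[C(t+S)-C(t);\,S<y]+e^{-y}\big(h(t+y)-\kappa-C(t)\big). \tag{20}$$

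Let $\mathcal S_-=\{y>0,\ t+y<t_0\}$ and $\mathcal S_+=\{y>0,\ t+y>t_0\}$. The set $\mathcal S_-$ is empty if $t_0=0$. On $\mathcal S_-$, formula (20) reduces to $e^{-y}(h(t+y)-h(t_0))\le0$. Define
$$G=\hat G+\mathbb E\int\hat e\,\mathbf 1_{\mathcal S_-}\,ds,\qquad B=\mathbb E\int\hat e\,\mathbf 1_{\mathcal S_+}\,ds.$$
The first integral follows the $M_1$-process until $x=0$. The second follows the $M_2$-process until $t=0$.

Then $G\le\hat G$, and $M_1G=\hat e\,\mathbf 1_{\mathcal S_+}=-M_2B$ in distributions. By dominated convergence, $G$ is continuous off $\{t=w_2\}$ and $B$ is continuous off $\{x=\gamma\}$. If $\gamma=0$, then $B\equiv0$. Lemma 2(b) now shows that
$$\rho_2\nu_2(G)-\rho_1\nu_1(B)\quad\text{is the same for all APQs.} \tag{21}$$

*Step 4: the value of (21) under the capped APQ.* The quantity $t+y$ is unchanged by jumps. It increases under the drift of the $M_1$-process and decreases under that of the $M_2$-process.

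By (2), the capped APQ begins a class-2 service only if $x=0$, or if $x\le\gamma$ and $t+y\ge t_0$. In both cases $G=\hat G=\varphi+C$. It begins a class-1 service only if $t=0$, or $x\ge\gamma$, or $t+y\le t_0$. In each case $B=0$. So the quantity in (21) equals $\rho_2\nu_2^*(\varphi+C)$.

*Step 5: a bound on (21) under the given APQ.* First, $G\le\varphi+C$ on $\{x\le\bar\gamma\}$. This is immediate for $x\le\gamma$. If $\gamma<x\le\bar\gamma$, then $t_0=w_2$ and $\kappa=1$, so
$$\hat G-\varphi(\gamma)-C(t)\le\mathbb P(L(x-\gamma)>0)\le\rho_1(x-\gamma)\le\varphi(x)-\varphi(\gamma).$$

Second, $B=0$ when $x\ge\gamma$, and we claim that $B\ge0$ when $t\le w_2$. By (20), $B$ is the expected total reward from the jumps that the $M_2$-process makes from states in $\mathcal S_+$, with rewards as follows.

- A jump with $S<y$ earns $C(t+S)-C(t)\ge0$.
- A jump with $S\ge y$ earns $h(t+y)-\kappa-C(t)\ge-C(t)$.

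There is at most one jump of the second kind, because $x$ never decreases. Suppose $C(t)=1$ at that jump. Since the process started with $t\le w_2$, an earlier jump carried $t$ across $w_2$. The process cannot enter $\mathcal S_+$ from outside, so that earlier jump was of the first kind and earned $1$. The total reward is therefore nonnegative on every path.

By (17), the quantity in (21) is at most $\rho_2\nu_2(\varphi+C)$. Together with Step 4, this proves (19).

*Step 6: choosing the parameters.* The number $J^*$ is continuous along the path of Step 3. Indeed, for fixed parameters there are almost surely no priority ties in a busy period, so its schedule is locally constant in the parameters. Dominated convergence makes the class-1 miss probability continuous, and (18) transfers this to $J^*$.

At $(0,w_2)$ we have $J^*=1\le J$. If $J^*=J$ at some point of the path, then (18) gives equal class-1 miss probabilities there. The $\varphi$ terms in (19) cancel, so the capped APQ has a class-2 miss probability that is no larger.

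Otherwise $J^*<J$ at $(\bar\gamma,0)$. Then (18) gives a smaller class-1 miss probability, and (19) with $\kappa=0$ gives a class-2 miss probability that is no larger. ∎

**Proof of Remark 1.** After relabelling if necessary, the hypothesis gives $\bar\gamma<w_1$ in Step 1. Both accumulation functions are unbounded, so the following event has positive probability. At the first completion of a busy period, exactly two customers wait: one of class 1 with age in $(\bar\gamma,w_1)$, and one of class 2 who outranks that customer. The next service lasts longer than $w_1$.

On this event, the modification in Step 1 turns a class-1 miss into a success. It never does the reverse, and it leaves the class-2 misses unchanged. ∎
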